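# A Short Proof of Local Linear Convergence for Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Oymak states that a projected gradient step on fresh Gaussian data moves a one-hidden-layer network closer to the ground truth by a fixed factor, provided the sample size exceeds the covering dimension of the convex constraint. We give a short proof, with a better rate, a larger radius and no condition on the covering dimension. The key observation is that one step needs curvature in only one direction. This replaces generic chaining, the small-ball method, and the Hanson–Wright and matrix Chernoff inequalities by scalar estimates. We also examine the companion results in which data are reused. We show that they fail for some convex constraints, and we prove them with one additional term in the sample size.

## 1 Introduction

Weight sharing, pruning and low-rank structure make neural networks cheaper to store and easier to learn. Each restricts the weights to a constraint set, which makes projected gradient descent (PGD) a natural training method.

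Oymak [1] analyzed PGD for networks $y=o^T\sigma(Wx)$ with Gaussian inputs. His main theorem [1, Theorem 3.5] says that, near the ground truth $W^\star$, a step from a point $W$ independent of the data contracts the error. The proof bounds the empirical Hessian from below in all feasible directions at once, and it draws on five appendices.

We prove this theorem by looking only at the direction $W-W^\star$, which is fixed before the data are drawn. Our contributions are as follows.

- **One direction suffices:** Completing a square reduces the contraction to an upper bound on the Jacobian and a lower bound on one average of i.i.d. nonnegative numbers.
- **Elementary estimates:** The mean of these numbers is bounded by Pythagoras' theorem and their second moment by the Gaussian Poincaré inequality. The only other results we import are the usual norm bounds for Gaussian vectors and matrices. Appendices A–C contain the whole proof.
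- **Reusing data:** The uniform statements that accompany the main theorem in [1] need a correction. Appendix D gives a counterexample and proves a corrected version. The main theorem does not depend on it.

### 1.1 Related Works

The closest work is [1], whose arXiv numbering we use. It builds on Zhong et al. [2], who proved local convergence with resampling for unconstrained networks. Soltanolkotabi [3] treats PGD for a single ReLU. Zhang et al. [4] and Fu et al. [5] study ReLU networks and the cross-entropy loss, respectively, without general constraints. We know of no other proof of the theorem in [1].

Several of our ingredients have earlier sources. The population bound in Lemma C.1, and the comparison of Gaussian densities in its proof, come from [2, Lemmas D.4 and D.6]. We replace the entrywise covariance computation of [1, Appendix G] by an orthogonality argument. Averaging the Jacobian along a segment, and bounding it through the data matrix, are devices used by Oymak and Soltanolkotabi [6, 7]. Soltanolkotabi et al. [8] center $\sigma'(Wx)$ before applying concentration, as we do. The lower tail bound for nonnegative variables is classical [9], and Oliveira [10] shows its power for random quadratic forms. The truncation argument in Appendix D follows Koltchinskii and Mendelson [11].

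## 2 Problem Statement

Let $h\le p$ and $p\ge2$. The ground truth $W^\star\in\mathbb R^{h\times p}$ has rank $h$, and the known vector $o\in\mathbb R^h$ has nonzero entries. We observe i.i.d. inputs $x_i\sim\mathcal N(0,I_p)$ with labels $y_i=o^T\sigma(W^\star x_i)$, where $\sigma$ acts entrywise. For a closed convex set $\mathcal C\ni W^\star$ with Euclidean projection $\mathcal P_{\mathcal C}$, the loss and the PGD step are
$$
\mathcal L(W)=\frac1{2n}\sum_{i=1}^n\big(o^T\sigma(Wx_i)-y_i\big)^2,\qquad \hat W=\mathcal P_{\mathcal C}\big(W-\mu\nabla\mathcal L(W)\big).
$$

**Notation:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|Y\|_{L^k}=(\mathbb E|Y|^k)^{1/k}$. The largest and smallest singular values of $W^\star$ are $s$ and $\theta$, and $\kappa=s/\theta$. The extreme values of $|o_j|$ are $o_{\max}$ and $o_{\min}$. Throughout, $x\sim\mathcal N(0,I_p)$ and $g\sim\mathcal N(0,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

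## 3 Main Results

We keep the assumption and the parameters of [1].

**Assumption 1 (Activation function).** The derivative $\sigma'$ exists, is $L$-Lipschitz and satisfies $|\sigma'(0)|\le L_0$. Moreover,
$$
\zeta:=\min\Big\{\operatorname{var}[\sigma'(\theta g)]-\mathbb E[\sigma'(\theta g)g]^2,\ \ \operatorname{var}[\sigma'(\theta g)g]-\mathbb E[\sigma'(\theta g)g^2]^2\Big\}>0 .
$$

**Definition 3.1 (Critical quantities).** Set
$$
\bar L=o_{\max}Ls,\qquad \lambda=\frac{o_{\min}^2\,\zeta}{\kappa^{h+2}},\qquad \Theta=\frac{\bar L^2}{\lambda},\qquad \Omega=h\Big(\log p+\frac{L_0^2}{L^2s^2}\Big),\qquad q=\max\Big\{1,\frac{8p\log p}{n}\Big\}.
$$

Here $\Theta$, $\Omega$ and $q$ are exactly as in [1]. Since $\zeta\le\operatorname{var}[\sigma'(\theta g)]\le L^2\theta^2$, we have $\Theta\ge1$.

### 3.1 Linear Convergence of PGD

**Theorem 3.2.** *Let $\mathcal C\ni W^\star$ be closed and convex, let $n\geq1$, and set*
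$$
\mu=\frac1{6q\bar L^2\Omega},\qquad \rho=1-\frac1{24q\Theta\Omega},\qquad P=e^{-cn/\Theta^2}+ne^{-p/2}+2np^{-10}+2e^{-qn/(4p)} .
$$
*Suppose $W$ is independent of the data and*
$$
\|W-W^\star\|_F\le\frac{s}{44\sqrt{q\Theta\log p}}. \tag{3.1}
$$
*Then $\|\hat W-W^\star\|_F^2\le\rho\,\|W-W^\star\|_F^2$ with probability at least $1-P$.*

This contains [1, Theorem 3.5]. That theorem uses $\bar\upsilon=C\Theta\log^2(C\Theta)$ with a large constant $C$, and the covering dimension $D$ recalled below. Each of its bounds follows from ours, because $\bar\upsilon\ge C\Theta$, $\|W^\star\|_F\le\sqrt h\,s$ and $\Omega\ge\log2$.

| | [1, Theorem 3.5] | Theorem 3.2 |
|---|---|---|
| Sample size | $n\ge O\big((\sqrt D+t)^2\bar\upsilon^4\big)$ | no condition |
| Radius | $O\big(\lVert W^\star\rVert_F/(q\bar\upsilon^4\sqrt{h\Omega\log p})\big)$ | $s/(44\sqrt{q\Theta\log p})$ |
| $1-\rho$ | $1/(12q\bar\upsilon^4\Omega)$ | $1/(24q\Theta\Omega)$ |
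| Failure probability | $e^{-n/\bar\upsilon^2}+2e^{-c\min\{t\sqrt n,t^2\}}+8(ne^{-p/2}+np^{-10}+e^{-qn/(4p)})$ | $P$ |

Our learning rate is the one chosen in the proof of [1, Theorem B.3]. The statement in [1] omits its factor $s^2$, which is a misprint. Indeed, replacing $(W^\star,W,\sigma)$ by $(aW^\star,aW,\sigma(\cdot/a))$ preserves the hypotheses. Without that factor, the ratio of step length to error is multiplied by $a^2$, so the unconstrained step overshoots for large $a$.

### 3.2 Convergence to the Ground Truth

Theorem 3.2 can be iterated with a fresh batch at every step. The size of $\mathcal C$ matters only when a batch is reused.

Let $\mathcal K$ be the closed cone generated by $\mathcal C-W^\star$, and let $\mathcal T=\{V\in\mathcal K:\|V\|_F\le1\}$. Consider sets $S$ of radius at most an absolute constant whose closed convex hull contains $\mathcal T$, and whose covering numbers obey $N_\varepsilon(S)\le(1+B/\varepsilon)^\nu$ for all $\varepsilon>0$, with $B\ge2$. The *covering dimension* $D$ is the infimum of $\nu\log B$ over these choices. (In [1] any $B>1$ is allowed, but letting $B\downarrow1$ would make the infimum zero.)

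We need one more quantity. Writing $\omega(A)=\mathbb E\sup_{a\in A}\langle a,G\rangle$ for the Gaussian width, with $G$ standard Gaussian, put
$$
m=\mathbb E[o\odot\sigma'(W^\star x)],\qquad \omega_0=\omega\big(\{V^Tm/\bar L:\ V\in\mathcal T,\ |V^Tm|\le\bar L\}\big),
$$
where $\odot$ is the entrywise product.

**Theorem 3.3.** *Let $\mathcal C\ni W^\star$ be closed, let $t\ge1$, and suppose*
$$
n\ge C\Theta^4\big(\sqrt D+\omega_0+t\big)^2. \tag{3.2}
$$

- ***Restricted eigenvalue:*** *With probability at least $1-e^{-t^2}$, we have $\nabla^2\mathcal L(W^\star)[V,V]\ge\frac\lambda2\|V\|_F^2$ for all $V\in\mathcal K$.*
- ***Uniform convergence:*** *If $\mathcal C$ is convex, then with probability at least $1-e^{-t^2}-P$ the contraction of Theorem 3.2 holds simultaneously for all $W\in\mathcal C$ with $\|W-W^\star\|_F\le s/(16\sqrt{q\Theta p})$.*

**Corollary 3.4.** *Let $\mathcal C$ be closed and convex, and fix $W_0$ satisfying (3.1). Take $K\ge24q\Theta\Omega\log p$ PGD steps on independent batches of size $n$. Take all later steps on one further independent batch, whose size $n'\ge n$ satisfies (3.2), using the learning rate for $n'$. With probability at least $1-(K+n'/n)P-e^{-t^2}$,*
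$$
\|W_i-W^\star\|_F^2\le\rho^i\|W_0-W^\star\|_F^2\quad\text{for all }i\geq0 .
$$

The corresponding statements in [1] are Theorems 3.4 and 3.6 and the uniform clause of Theorem B.3. They have no $\omega_0$ term. For subspace constraints, which include unconstrained and convolutional networks, $\omega_0\le C\sqrt D$, so the sample size of [1] suffices. In general $\omega_0\le C\sqrt{\Omega D}$. It is then enough to enlarge the last batch by a factor $O(\Omega)$, which stays within the total data budget of [1, Theorem 3.6]. Some correction is unavoidable.

**Proposition 3.5.** *There are instances with $h=\lfloor\sqrt p\rfloor$, $\Theta=O(1)$, convex $\mathcal C$ and $D\le\log(2p)$ for which the following hold with probability tending to one as $p\to\infty$, whenever $n\le ch$.*

- *The Hessian at $W^\star$ vanishes on a nonzero direction of $\mathcal K$.*
- *The scheme of Corollary 3.4 with $n'=n$ and $K=o(p^2)$ does not converge linearly to $W^\star$ from any $W_0\in\mathcal C\setminus\{W^\star\}$.*

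Taking $n=\lceil\log^2p\rceil$ and $t=c\log p$ contradicts those three statements. The error comes from [1, Lemma D.3], which bounds the fluctuations of $d(x)\otimes x$ by the Lipschitz constant of $d$ alone. This fails for a large constant function $d$. The original proof of the main theorem also uses that lemma, and our Lemma C.2 avoids it by treating the mean separately.

## 4 Conclusions

With fresh data, local convergence of PGD is a statement about a single direction, and convexity is all that is required of the constraint. The complexity of the constraint enters when data are reused, and the mean of the activation derivative must then be taken into account. We have not optimized the absolute constants or the powers of $\Theta$.

## References

[1] S. Oymak. Learning compact neural networks with regularization. ICML, 2018. arXiv:1802.01223.

[2] K. Zhong, Z. Song, P. Jain, P. L. Bartlett, I. S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017. arXiv:1706.03175.

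[3] M. Soltanolkotabi. Learning ReLUs via gradient descent. arXiv:1705.04591.

[4] X. Zhang, Y. Yu, L. Wang, Q. Gu. Learning one-hidden-layer ReLU networks via gradient descent. arXiv:1806.07808.

[5] H. Fu, Y. Chi, Y. Liang. Guaranteed recovery of one-hidden-layer neural networks via cross entropy. arXiv:1802.06463.

[6] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? arXiv:1812.10004.

[7] S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.

[8] M. Soltanolkotabi, A. Javanmard, J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. arXiv:1707.04926.

[9] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math. 4, 2003.

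[10] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

[11] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, Springer, 1986.

[14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[15] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of main theorem

We use two standard Gaussian facts.

- **Norms** [12]: For $y\geq0$ and a standard Gaussian $n\times p$ matrix $X$, each of the events $|x|>\sqrt p+y$ and $\|X\|>\sqrt n+\sqrt p+y$ has probability at most $e^{-y^2/2}$.
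- **Poincaré inequality** [13]: For locally Lipschitz $F:\mathbb R^p\to\mathbb R$ and $k\ge2$, we have $\|F(x)-\mathbb EF(x)\|_{L^k}\le C\sqrt k\,\|\nabla F(x)\|_{L^k}$. Theorem 3.2 needs only $k=4$.

**Notation:** Put
$$
d_U(x)=o\odot\sigma'(Ux),\qquad d=d_{W^\star},\qquad f_V(x)=\langle d(x),Vx\rangle,\qquad \hat\Sigma=\frac1n\sum_ix_ix_i^T .
$$
The normalized Jacobian $J_U:\mathbb R^{h\times p}\to\mathbb R^n$ is given by $(J_UV)_i=n^{-1/2}\langle d_U(x_i),Vx_i\rangle$, and $J=J_{W^\star}$. Thus $|JV|^2=\frac1n\sum_if_V(x_i)^2=\nabla^2\mathcal L(W^\star)[V,V]$.

All our upper bounds on Jacobians come from Cauchy–Schwarz. For any $a_1,\dots,a_n\in\mathbb R^h$,
$$
\frac1n\sum_i\langle a_i,Vx_i\rangle^2\le\frac1n\sum_i|a_i|^2|Vx_i|^2\le\Big\|\frac1n\sum_i|a_i|^2x_ix_i^T\Big\|\,\|V\|_F^2. \tag{A.1}
$$

### A.1 Proof strategy

The first lemma gives deterministic conditions for contraction. We then check that each is likely to hold.

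**Lemma A.1.** *Let $p\ge3$ and $Z=W-W^\star$. Assume the following.*

- ***Bounded spectrum:*** *$\|\hat\Sigma\|\le2q$ and $\|J\|^2\le5q\Omega\bar L^2$.*
- ***Curvature along $Z$:*** *$|JZ|^2\ge\frac\lambda2\|Z\|_F^2$.*
- ***Small perturbation:*** *$\max_i|Zx_i|\le s/(8\sqrt{q\Theta})$.*

*Then $\|\hat W-W^\star\|_F^2\le\rho\|Z\|_F^2$.*

*Proof.* Set $\delta=\sqrt{\lambda/32}\le\bar L/5$. For $U,U'$ on the segment from $W^\star$ to $W$, we have $|d_U(x_i)-d_{U'}(x_i)|\le o_{\max}L|Zx_i|$. Hence (A.1) gives
$$
\|J_U-J_{U'}\|\le o_{\max}L\sqrt{2q}\,\max_i|Zx_i|\le\delta .
$$
Define the residual $r$ by $r_i=n^{-1/2}(o^T\sigma(Wx_i)-y_i)$. Then $\nabla\mathcal L(W)=J_W^Tr$ and $r=\int_0^1J_{W^\star+\tau Z}Z\,d\tau$. Since $|JZ|\ge4\delta\|Z\|_F$, it follows that
$$
|J_WZ|\ge3\delta\|Z\|_F,\qquad |J_WZ-r|\le\delta\|Z\|_F,\qquad \|J_W\|^2\le(\sqrt5+\tfrac15)^2q\Omega\bar L^2\le\frac1\mu .
$$
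The projection is nonexpansive and fixes $W^\star$, so
$$
\begin{aligned}
\|\hat W-W^\star\|_F^2\le\|Z-\mu J_W^Tr\|_F^2
&\le\|Z\|_F^2-2\mu\langle J_WZ,r\rangle+\mu|r|^2\\
&=\|Z\|_F^2-\mu|J_WZ|^2+\mu|J_WZ-r|^2\\
&\le(1-8\mu\delta^2)\|Z\|_F^2 .
\end{aligned}
$$
Finally, $8\mu\delta^2=\mu\lambda/4=1-\rho$. ∎

### A.2 Proof of Theorem 3.2

Let $p_0$ be the absolute constant of Lemma B.1, and take $c\le p_0^{-10}$. If $p<p_0$, then $P\ge1-cn+2np^{-10}\ge1$ and there is nothing to prove. So let $p\ge p_0$ and condition on $W$. We may assume $Z\ne0$.

By Lemma B.1, the first condition of Lemma A.1 fails with probability at most $ne^{-p/2}+2e^{-qn/(4p)}$. By Lemma C.3, the second fails with probability at most $e^{-cn/\Theta^2}$.

For the third, let $A\neq0$ be a fixed matrix. By the singular value decomposition, $|Ax|^2/\|A\|_F^2$ is a convex combination of squares of standard Gaussians. Jensen's inequality gives
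$$
\mathbb E\exp\Big(\frac{|Ax|^2}{3\|A\|_F^2}\Big)\le\mathbb Ee^{g^2/3}=\sqrt3 . \tag{A.2}
$$
By Markov's inequality, $\max_i|Zx_i|\le\sqrt{30\log p}\,\|Z\|_F$ except with probability $\sqrt3\,np^{-10}$. As $\sqrt{30}/44<1/8$, the third condition then follows from (3.1). The three failure probabilities sum to at most $P$. ∎

## B Upper bounding the Jacobian

**Lemma B.1.** *There is an absolute constant $p_0\geq3$ such that, for $p\ge p_0$, with probability at least $1-ne^{-p/2}-2e^{-qn/(4p)}$,*
$$
\max_i|x_i|\le2\sqrt p,\qquad\|\hat\Sigma\|\le1.2\,q,\qquad\|J\|^2\le5q\Omega\bar L^2 .
$$

*Proof.* By the Gaussian norm bounds, the first inequality fails with probability at most $ne^{-p/2}$. Likewise, except with probability $e^{-qn/(4p)}$,
$$
\|\hat\Sigma\|\le\Big(1+\sqrt{\frac pn}+\sqrt{\frac q{2p}}\Big)^2\le q\Big(1+\frac1{\sqrt{8\log p}}+\frac1{\sqrt{2p}}\Big)^2\le1.2\,q .
$$
Let $\xi_i=\big(|W^\star x_i|^2/(3hs^2)-\log p\big)_+$. Since $\|W^\star\|_F^2\le hs^2$, (A.2) gives $\mathbb Ee^{\xi_i}\le1+\sqrt3/p$. Therefore
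$$
\mathbb P\Big(\sum_i\xi_i>\frac{2qn}p\Big)\le e^{(\sqrt3-2q)n/p}\le e^{-qn/(4p)} .
$$
Using $(a+b)^2\le4a^2+\frac43b^2$, we have
$$
|d(x_i)|^2\le o_{\max}^2\big(L_0\sqrt h+L|W^\star x_i|\big)^2\le4\bar L^2(\Omega+h\xi_i).
$$
Outside the three exceptional events, (A.1) now yields
$$
\|J\|^2\le4\bar L^2\Big(\Omega\|\hat\Sigma\|+\frac hn\sum_i\xi_i|x_i|^2\Big)\le4q\bar L^2(1.2\,\Omega+8h).
$$
This is at most $5q\Omega\bar L^2$ for large $p_0$, because $h\le\Omega/\log p$. ∎

## C Curvature in one direction

Fix $V\in\mathbb R^{h\times p}$. We bound the second moment of $f_V(x)$ from below and its fourth moment from above.

**Lemma C.1 (Second moment).** $\mathbb Ef_V^2\ge\lambda\|V\|_F^2$.

*Proof.* Extend $W^\star$ to a $p\times p$ matrix $M$ by appending rows of length $\theta$ that are orthogonal to each other and to the rows of $W^\star$. Put $z=Mx/\theta$ and $\phi(y)=\sigma'(\theta y)$. Then
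$$
f_V(x)=\sum_{j\le h,\ l\le p}A_{jl}\,\phi(z_j)z_l,\qquad A=\theta\operatorname{diag}(o)VM^{-1},\qquad\|A\|_F\ge\frac{o_{\min}}\kappa\|V\|_F .
$$
The covariance of $z$ dominates $I_p$ and has determinant at most $\kappa^{2h}$. So the density of $z$ is everywhere at least $\kappa^{-h}$ times the standard Gaussian density. It therefore suffices to show that the sum has second moment at least $\zeta\|A\|_F^2$ when $z$ is standard Gaussian.

Let $a(g)$ and $b(g)$ be the components of $\phi(g)$ and $g\phi(g)$ orthogonal to $\operatorname{span}\{1,g\}$ in $L^2$. The definition of $\zeta$ says precisely that $\zeta=\min\{\mathbb Ea^2,\mathbb Eb^2\}$. The sum equals
$$
Q(z)+\sum_{j\ne l}A_{jl}\,a(z_j)z_l+\sum_jA_{jj}\,b(z_j),
$$
where $Q$ is a polynomial that is affine in each variable separately.

All these terms are orthogonal. A term from row $j$ is orthogonal to any function that is affine in $z_j$, and this includes $Q$ and all terms from other rows. The product of two distinct terms from the same row contains an independent centered factor $z_l$. Pythagoras' theorem gives the lower bound $\zeta\|A\|_F^2$. ∎

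Next, let $u(x)=d(x)-m$, which is centered and $\bar L$-Lipschitz. Split $f_V=\ell_V+R_V$, where
$$
\ell_V(x)=\mathbb Ef_V+\langle V^Tm,x\rangle,\qquad R_V(x)=\langle u(x),Vx\rangle-\mathbb E\langle u(x),Vx\rangle .
$$

**Lemma C.2 (Higher moments).** *For $k\ge2$, $\|R_V\|_{L^k}\le Ck\bar L\|V\|_F$. Moreover, $\mathbb Ef_V^4\le C_1\Theta^2(\mathbb Ef_V^2)^2$ for an absolute constant $C_1$.*

*Proof.* By the product rule, $|\nabla R_V|\le|\bar LVx|+|V^Tu(x)|$ almost everywhere. In each of the vectors $\bar LVx$ and $V^Tu(x)$, the coordinates are centered Lipschitz functions whose squared Lipschitz constants sum to at most $\bar L^2\|V\|_F^2$. Apply the Poincaré inequality to each coordinate, and the triangle inequality in $L^{k/2}$ to the sum of their squares. This gives $\|\nabla R_V\|_{L^k}\le C\sqrt k\,\bar L\|V\|_F$. Applying the Poincaré inequality to $R_V$ proves the first claim.

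By Lemma C.1, it follows that $\|R_V\|_{L^4}\le C\sqrt\Theta\,\|f_V\|_{L^2}$. The term $\ell_V$ may be much larger, but it is Gaussian, so $\|\ell_V\|_{L^4}\le3^{1/4}\|\ell_V\|_{L^2}$. Hence
$$
\|f_V\|_{L^4}\le3^{1/4}\big(\|f_V\|_{L^2}+\|R_V\|_{L^2}\big)+\|R_V\|_{L^4}\le C\sqrt\Theta\,\|f_V\|_{L^2}.\qquad∎
$$

**Lemma C.3 (Lower tail).** $\mathbb P\big(|JV|^2<\frac\lambda2\|V\|_F^2\big)\le e^{-n/(8C_1\Theta^2)}$.

*Proof.* Assume $V\neq0$, and put $Y_i=f_V(x_i)^2/\mathbb Ef_V^2$ and $v=C_1\Theta^2$. By Lemma C.1, the event implies $\sum_iY_i<n/2$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, Lemma C.2 gives $\mathbb Ee^{-\tau Y_i}\le e^{-\tau+\tau^2v/2}$ for $\tau>0$. By Markov's inequality, the probability is at most $e^{n(-\tau+\tau^2v)/2}$. Take $\tau=1/(2v)$. ∎

This completes the proof of Theorem 3.2.

## D Reusing the data

### D.1 Proof of Theorem 3.3

Let $\epsilon_i$ be independent random signs. We use two further standard results.

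- **Symmetrization, contraction and bounded differences** [15]: Let $\psi:\mathbb R\to[0,b]$ be $\Lambda$-Lipschitz with $\psi(0)=0$. For a class of functions $f$, the variable $\Delta=\sup_f\big(\mathbb E\psi(f)-\frac1n\sum_i\psi(f(x_i))\big)$ satisfies
$$
\mathbb E\Delta\le\frac{2\Lambda}n\,\mathbb E\sup_f\sum_i\epsilon_if(x_i),\qquad \mathbb P(\Delta>\mathbb E\Delta+y)\le e^{-2ny^2/b^2}.
$$
- **Chaining** (Bernstein's inequality and [14, Theorem 2.2.23], in entropy form): If $Y_i$ are independent centered vectors with $\|\langle Y_i,v\rangle\|_{L^k}\le k|v|$ for all $v$ and all $k\ge2$, then
$$
\mathbb E\sup_{v\in S}\frac1{\sqrt n}\sum_i\langle Y_i,v\rangle\le C\int_0^\infty\Big(\sqrt{\log N_\varepsilon(S)}+\frac{\log N_\varepsilon(S)}{\sqrt n}\Big)d\varepsilon .
$$

**Restricted eigenvalue.** Let $\mathcal T_1=\{V\in\mathcal K:\mathbb Ef_V^2=\lambda\}$. Lemma C.1 gives $\mathcal T_1\subset\mathcal T$. By homogeneity, it suffices to prove $|JV|^2\ge\lambda/2$ on $\mathcal T_1$.

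For $V\in\mathcal T_1$, Lemma C.2 gives $\|\ell_V\|_{L^2}\le\sqrt\lambda+\|R_V\|_{L^2}\le C\bar L$. Thus $|\mathbb Ef_V|\le C\bar L$, and $V^Tm/(C\bar L)$ belongs to the set defining $\omega_0$. The remainder $R_V$ is linear in $V$, so a supremum over $\mathcal T$ is at most the supremum over any set $S$ in the definition of $D$. Lemma C.2 allows us to apply chaining to $\epsilon_iR_V(x_i)/(C\bar L)$. Adding the constant, linear and remainder terms, and using $n\ge D$, we obtain
$$
\mathbb E\sup_{V\in\mathcal T_1}\frac1{\sqrt n}\sum_i\epsilon_if_V(x_i)\le C\bar L\big(1+\omega_0+\sqrt D\big).
$$

Take $\psi(y)=\min\{y^2,b\}$ with $b=C_1\Theta^2\lambda$, so that $\Lambda=2\sqrt b$. Since $\psi(y)\ge y^2-y^4/(4b)$, Lemma C.2 gives $\mathbb E\psi(f_V)\ge3\lambda/4$ on $\mathcal T_1$. By (3.2),
$$
\mathbb E\Delta\le C\Theta^{3/2}\lambda\,\frac{1+\omega_0+\sqrt D}{\sqrt n}\le\frac\lambda8,\qquad\mathbb P(\Delta>\lambda/4)\le e^{-cn/\Theta^4}\le e^{-t^2}.
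$$
When $\Delta\le\lambda/4$, every $V\in\mathcal T_1$ satisfies $|JV|^2\ge\frac1n\sum_i\psi(f_V(x_i))\ge\lambda/2$.

**Uniform convergence.** As before, assume $p\ge p_0$. On the event above and that of Lemma B.1, all three conditions of Lemma A.1 hold for every $W$ in question, because $Z\in\mathcal K$ and $|Zx_i|\le2\sqrt p\,\|Z\|_F$. ∎

We also verify the bounds on $\omega_0$ stated in Section 3.2. Dudley's inequality $\omega(S)\le C\int_0^\infty\sqrt{\log N_\varepsilon(S)}\,d\varepsilon$ gives $\omega(\mathcal T)\le C\sqrt D$. For a $k$-dimensional subspace, $\omega_0\le\sqrt k\le C\omega(\mathcal T)$. In general, if $m\neq0$, then $mx^T/|m|$ is distributed as an orthogonal projection of a standard Gaussian matrix. Jensen's inequality gives $\omega_0\le|m|\,\omega(\mathcal T)/\bar L$, and $|m|^2\le2o_{\max}^2h(L_0^2+L^2s^2)\le C\Omega\bar L^2$.

### D.2 Proof of Corollary 3.4

Apply Theorem 3.2 to each of the first $K$ steps, conditionally on the earlier batches. Except with probability $KP$, all these steps contract. Since $\rho^K\le1/p$, the iterate $W_K\in\mathcal C$ then lies within the radius of Theorem 3.3.

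Passing from $n$ to $n'$ does not increase $q$ and does not decrease $qn$. So the radius and the rate can only improve, and $P$ grows by a factor of at most $n'/n$. Theorem 3.3 now covers all later steps by induction. ∎

### D.3 Proof of Proposition 3.5

Take $\sigma=\tanh$, $L=L_0=1$, $o=\mathbf 1$ and $W^\star=[I_h\ \ 0]$. Neither $\sigma'(y)$ nor $y\sigma'(y)$ is affine, so $\Theta=1/\zeta$ is a finite absolute constant. Let $\mathcal C=W^\star+\mathcal K$, where
$$
\mathcal K=\big\{a\,e_1e_1^T+h^{-1/2}\mathbf 1w^T:\ \ w_1=\dots=w_h=0,\ \ \|w\|_1\le a/2\big\}.
$$
The parametrization by $(a,w)$ is an isometry. The set $\mathcal T$ lies in the convex hull of $0$ and the points $(1,\pm e_l/2)$ with $l>h$. These are at most $2p$ points of norm at most $2$. Taking $B=2$ and $\nu=\log_2(2p)$ gives $D\le\log(2p)$.

**A null direction.** Let $X'$ be the $n\times(p-h)$ matrix formed by the last $p-h$ coordinates of the inputs, and identify $w$ with its last $p-h$ coordinates. For $N=(1,w)$, the equation $JN=0$ reads
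$$
(X'w)_i=-\frac{x_{i1}\sigma'(x_{i1})}{\beta_i},\qquad \beta_i=h^{-1/2}\sum_{j\le h}\sigma'(x_{ij}).
$$
The numerators are at most $1$ in absolute value. By Hoeffding's inequality, all $\beta_i\ge c_0\sqrt h$ with probability tending to one, where $c_0=\mathbb E\sigma'(g)/2$. The smallest singular value of $X'$ is at least $\sqrt{p-h}-\sqrt n-y$ except with probability $e^{-y^2/2}$ [12], so it exceeds $\sqrt p/2$ with probability tending to one. The solution of least norm then satisfies
$$
\|w\|_1\le\sqrt p\,|w|\le\frac2{c_0}\sqrt{\frac nh}\le\frac12
$$
when $n\le c_0^2h/16$. Thus $N\in\mathcal K$.

**No linear convergence.** By Lemma B.1, all $K+1=o(p^2)$ batches have $\|\hat\Sigma\|\le2q$ with probability tending to one. Since $|\sigma'|\le1$, (A.1) then gives $\mu\|J_U\|^2\le1/3$ for every $U$ and every batch. Let $Z_i=W_i-W^\star$, and let $r^{(i)}$ be the residual at step $i$. Projection onto a closed convex cone does not decrease inner products with its elements, so
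$$
\langle Z_{i+1},V\rangle\ge\langle Z_i,V\rangle-\mu\langle r^{(i)},J_{W_i}V\rangle\qquad\text{for all }V\in\mathcal K .
$$
With $V=Z_i$, the right side is at least $\frac23\|Z_i\|_F^2$. Hence no $Z_i$ is zero.

Now take $V=N$, the null direction of the last batch, and put $b_i=\langle Z_i,N\rangle$. The definition of $\mathcal K$ gives $\frac12\|Z_i\|_F\le b_i\le2\|Z_i\|_F$. For $i\geq K$, both $|r^{(i)}|$ and $|J_{W_i}N|=|(J_{W_i}-J)N|$ are at most a multiple of $\|Z_i\|_F$. Thus $b_{i+1}\ge b_i-\Gamma b_i^2$, where $\Gamma$ depends on the data but not on $i$. If $b_i\to0$, then $\liminf b_{i+1}/b_i\ge1$, which rules out geometric decay. ∎
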